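# A REFLECTION PROOF OF BROWN'S OPTIMAL POLICY THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper gives a short proof of a theorem of Brown [2] on sequential choice. An experimenter watches $N$ pairs of numbers, drawn independently from one unknown distribution. Ahead of each draw he names the coordinate that will be added to his total, and he is then shown both coordinates. His payoff is a nondecreasing function of the final total. Suppose that the distribution belongs to a natural exponential family, and that the family and the prior are symmetric in the two coordinates. Brown's theorem says that it is then optimal always to name a coordinate whose observed sum is largest.

The nearest relative of this process is the two-armed bandit of Feldman [4], in which the coordinate not named stays hidden. Chen, Lin and Zhang [3] extended Feldman's theorem to nonlinear payoffs by a method similar to that of Rodman [7], and so settled the two-armed case of a conjecture of Nouiehed and Ross [6].

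The proofs in [2] and [3] follow one plan. They derive a recursion for the advantage of one choice over the other, and use it to carry a statement stronger than the theorem through an induction. In [3] the statement is that a rescaled advantage is monotone in the prior weights. In [2] it is a four-term inequality, which is started by a convexity calculation and continued by regrouping integrals over four regions. Brown's is the only earlier proof of his theorem that we know.

The proof in §3 needs no recursion for the advantage, no strengthened hypothesis and no convexity. It improves an arbitrary policy directly. Run the policy beside its mirror image, and keep pace with whichever has named coordinate 1 more often. The resulting policy begins with coordinate 1. It gains when that coordinate is truly the better one, and it loses exactly the same amount when the parameter is reversed. If coordinate 1 leads, the first case has the larger posterior weight, so the change is favorable.

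The tools are borrowed. Policies are treated as adapted lattice paths, as in Mandelbaum [5]. Trading two objects for their maximum and minimum is familiar from Topkis [8], and doing so with an object and its mirror image is the polarization of rearrangement theory [1]. What we have not found elsewhere is the application of polarization to a policy.

**2. The process and its assumptions.** For $x=(x_1,x_2)$ in the plane $E_2$, put $Rx=(x_2,x_1)$. A set or measure is *symmetric* if $R$ preserves it. Given $\theta\in\Theta\subseteq E_2$, the observations $x^1,\dots,x^N$ are independent, with density $p(\theta,x)$ relative to a $\sigma$-finite measure $\mu$ on $E_2$. The parameter has prior distribution $G$.

A *policy* selects at each stage a choice $i\in\{1,2\}$ as a measurable function of the earlier observations, and coordinate $i$ of the new observation is recorded. (Randomized policies are covered by conditioning on the randomization.) The payoff is $w(Z)$, where $Z$ is the sum of the $N$ recorded numbers. The assumptions are those of [2].

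ASSUMPTION 1. $\mu$ and $\Theta$ are symmetric.

ASSUMPTION 2. $p(\theta,x)=C(\theta)e^{\theta\cdot x}$, with $C(R\theta)=C(\theta)$.

ASSUMPTION 3. The real function $w$ is nondecreasing.

The process is in *state* $(r,s,n)$ if after $n$ stages the recorded numbers have sum $r$ and the observed vectors have sum $s$. The posterior distribution of $\theta$ is then proportional to

$$e^{s\cdot\theta}\,C(\theta)^n\,dG(\theta). \tag{2.1}$$

We consider only states at which (2.1) has finite mass. With probability one the process never leaves them.

For $n<N$, let $f_i(r,s,n)$ be the conditional expected payoff when the next choice is $i$ and the later choices are optimal. Whenever we speak of $f_i$ or of optimality, the expected payoffs are understood to exist, as they are in [2]. They may be infinite.

One policy *dominates* another at a state if it gives at least as large a conditional expectation of $v(Z)$ for every bounded nondecreasing $v$. It then gives at least as large an expected payoff, as one sees by truncating $w$ at $\pm b$ and letting $b\to\infty$. A *leader policy* is one that always chooses an $i$ with $s_i=\max(s_1,s_2)$, breaking ties in any way.

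**3. The optimal policy theorem and its proof.**

THEOREM 1 (Brown). *Let Assumptions 1–3 hold and let $G$ be symmetric. Then, at every state, each leader policy dominates all policies, and so is optimal. For $n<N$ we have $f_i(r,s,n)\ge f_j(r,s,n)$ when $s_i>s_j$, and $f_i(r,s,n)=f_j(r,s,n)$ when $s_i=s_j$.*

*Proof.* One elementary inequality is used twice. Let $\nu$ be a symmetric measure, and let $a_1\ge a_2$ with $\int e^{a\cdot z}\,d\nu(z)<\infty$. If $\varphi$ is bounded, $\varphi(Rz)=-\varphi(z)$, and $\varphi(z)\ge0$ for $z_1\ge z_2$, then

$$\int\varphi(z)e^{a\cdot z}\,d\nu(z)=\int_{z_1>z_2}\varphi(z)\,\bigl(e^{a\cdot z}-e^{a\cdot Rz}\bigr)\,d\nu(z)\ge0, \tag{3.1}$$

because $a\cdot z-a\cdot Rz=(a_1-a_2)(z_1-z_2)$.

Fix a state $(r,s,n)$ with $m=N-n\ge1$ stages left.

*Step 1. Policies as paths.* Given $\theta$, deal two decks of cards $X^1,\dots,X^m$ and $Y^1,\dots,Y^m$, all independent with density $p(\theta,\cdot)$. Let choice 1 take the next observation from the $X$ deck, and choice 2 from the $Y$ deck. Given $\theta$, the card drawn is independent of the past, so this is the same process.

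Describe a policy by its path $K=(K_0,\dots,K_m)$, where $K_t$ counts the $X$ cards among the first $t$ draws. Let $\mathcal F_{kl}$ be the $\sigma$-field generated by $X^1,\dots,X^k,Y^1,\dots,Y^l$. A random path with $K_0=0$ and increments 0 or 1 describes a policy if and only if

$$\{K_{k+l+1}>k\}\in\mathcal F_{kl}\qquad(k,l\ge0,\ k+l<m). \tag{3.2}$$

Indeed, for a policy this event says that $X^{k+1}$ is the first of $X^{k+1},Y^{l+1}$ to be called for, which is decided without seeing either card or any later one. Conversely, under (3.2) the path is traced by the policy that, after drawing $k$ cards of $X$ and $l$ of $Y$, chooses 1 exactly when the event holds. Since a union of two events of $\mathcal F_{kl}$ lies in $\mathcal F_{kl}$, *the pointwise maximum of two policies is a policy.*

*Step 2. Reflection.* Let $\rho(X,Y)=(RY,RX)$, which exchanges the decks and reverses every card. This involution carries the law of the cards under $\theta$ to their law under $R\theta$. The *mirror image* of a policy $K$ is the same rule with the labels 1 and 2 exchanged. Its path is $\bar K_t=t-K_t\circ\rho$. Put

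$$M=\max(K,\bar K),\qquad\text{so that}\qquad \bar M=\min(K,\bar K).$$

One of $K,\bar K$ begins with choice 1, and hence so does the policy $M$.

Take any bounded nondecreasing $v$, and write

$$V(k)=v\bigl(r+X_1^1+\dots+X_1^k+Y_2^1+\dots+Y_2^{m-k}\bigr).$$

Under $K$ we have $v(Z)=V(K_m)$, so the expected gain from replacing $K$ by $M$, given $\theta$, is

$$h(\theta)=E_\theta\,[V(M_m)-V(K_m)].$$

Now $V(k)\circ\rho=V(m-k)$, and the numbers $M_m,\bar M_m$ are $K_m,\bar K_m$ in some order. These two facts give, in turn,

$$h(R\theta)=E_\theta\,[V(\bar M_m)-V(\bar K_m)]=-h(\theta). \tag{3.3}$$

*Step 3. The sign of the gain.* Since $M_m\ge K_m$,

$$h(\theta)=\sum_{k=0}^{m-1}E_\theta\Bigl[\mathbf 1\{K_m\le k<M_m\}\,\bigl(V(k+1)-V(k)\bigr)\Bigr]. \tag{3.4}$$

In the $k$th term put $l=m-1-k$. The indicator is $\mathcal F_{kl}$-measurable by (3.2). The difference is $v(u+X_1^{k+1})-v(u+Y_2^{l+1})$ with $u$ also $\mathcal F_{kl}$-measurable, so its conditional expectation given $\mathcal F_{kl}$ is

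$$\int[v(u+x_1)-v(u+x_2)]\,p(\theta,x)\,d\mu(x). \tag{3.5}$$

If $\theta_1\ge\theta_2$, this is nonnegative by (3.1) with $\nu=\mu$ and $a=\theta$. Thus $h(\theta)\ge0$ for $\theta_1\ge\theta_2$.

Suppose now that $s_1\ge s_2$. In view of (3.3), inequality (3.1) applies with $\varphi=h$, $d\nu=C^n\,dG$ and $a=s$. It says that $h$ has nonnegative mean under the posterior (2.1). As $M$ does not depend on $v$, it dominates $K$. The labels can be exchanged, so we have proved:

$$\textit{if } s_i=\max(s_1,s_2),\ \textit{every policy is dominated by one that begins with choice } i. \tag{3.6}$$

*Step 4. Conclusion.* It remains to apply (3.6) stage by stage. Let a leader policy begin with $i$. By (3.6) we need only compare it with policies that also begin with $i$. After the next observation $x$, both policies are in the state $(r+x_i,s+x,n+1)$. There the leader policy dominates by induction on $m$, the case $m=0$ being trivial. Averaging over $x$ proves the first assertion.

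It follows that $f_i(r,s,n)$ is the expected payoff from choosing $i$ and then following the leader. When $s_i=\max(s_1,s_2)$ this is itself a leader policy, so $f_i\ge f_j$. At a tie the inequality holds in both directions. ∎

**4. A corollary of the proof.** The exponential form served only to describe the posterior and to supply the two signs in Step 3. When there are just two hypotheses it can be dropped, and the unrecorded coordinate need not be shown.

COROLLARY 1. *Let $P$ be a distribution on $E_2$ whose first marginal is stochastically at least as large as its second. Suppose the observations are independent, with common distribution either $P$ or its image under $R$, the two hypotheses having any prior probabilities. Let the unrecorded coordinate be either always shown or always hidden, and let $\alpha$ be the current posterior probability of $P$. Then a policy that chooses 1 whenever $\alpha>\frac12$, and 2 whenever $\alpha<\frac12$, dominates all policies.*

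*Proof.* Take $(r,\alpha,n)$ as the state. In the hidden case, generate $\mathcal F_{kl}$ by $X_1^1,\dots,X_1^k,Y_2^1,\dots,Y_2^l$ alone. Steps 1 and 2 are unchanged, with the two hypotheses in place of $\theta$ and $R\theta$. Under $P$, the integral (3.5) becomes $\int[v(u+x_1)-v(u+x_2)]\,dP(x)$, which is nonnegative by assumption. Replacing $K$ by $M$ therefore gains some $h\ge0$ under $P$, and $-h$ under the other hypothesis. The posterior mean gain is $(2\alpha-1)h$, which is nonnegative for $\alpha\ge\frac12$. Exchanging the labels covers $\alpha\le\frac12$, and the induction of Step 4 finishes the proof. ∎

The hidden case is the theorem of Chen, Lin and Zhang [3] specialized to stochastically ordered arms and nondecreasing payoffs. It includes the two-armed case of the conjecture in [6].

Brown [2, §5] also asks whether Theorem 1 holds with more than two coordinates. Our argument uses the fact that a single count $K_t$ describes the allocation, and it does not answer that question.

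## REFERENCES

[1] F. BROCK AND A. YU. SOLYNIN, *An approach to symmetrization via polarization*, Trans. Amer. Math. Soc., 352 (2000), pp. 1759–1796.

[2] L. BROWN, *Optimal policies for a sequential decision process*, J. Soc. Indust. Appl. Math., 13 (1965), no. 1.

[3] Z. CHEN, Y. LIN, AND J. ZHANG, *A confirmation of a conjecture on the Feldman's two-armed bandit problem*, arXiv:2206.00821, 2022.

[4] D. FELDMAN, *Contributions to the "two-armed bandit" problem*, Ann. Math. Statist., 33 (1962), pp. 847–856.

[5] A. MANDELBAUM, *Discrete multi-armed bandits and multi-parameter processes*, Probab. Theory Related Fields, 71 (1986), pp. 129–147.

[6] M. NOUIEHED AND S. M. ROSS, *A conjecture on the Feldman bandit problem*, J. Appl. Probab., 55 (2018), doi:10.1017/jpr.2018.19.

[7] L. RODMAN, *On the many-armed bandit problem*, Ann. Probab., 6 (1978), pp. 491–498.

[8] D. M. TOPKIS, *Minimizing a submodular function on a lattice*, Operations Res., 26 (1978), pp. 305–321.
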